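\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Cheb}{\mathrm{Cheb}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the acceleration of the circumcentered--reflection method\\
by memoryless, scale-invariant step rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

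\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $U,V\subseteq\RR^n$ be subspaces with Friedrichs angle $\theta_F$ and
largest principal angle $\theta_p$, and put
$\kappa=\sin^2\theta_p/\sin^2\theta_F$. Bello-Cruz showed that the
circumcentered--reflection method (CRM), started in $V$, is a relaxed
alternating-projection step of adaptive size $\mu_v$. Its sharp rate is
$\rho_V=(\kappa-1)/(\kappa+1)$, and no other step size does better in one
iteration. We ask what can be gained over many iterations by replacing
$\mu_v$ with a fixed function $\phi(\mu_v)$. Like CRM, such a method is
deterministic and scale-invariant, and it has neither memory nor an
iteration counter. We prove that the gain can be polynomial. For large
$\kappa$, a piecewise constant $\phi$, tuned to the two angles, reduces the
error by a factor $\varepsilon$ in $O(\kappa^{14/15}\log(2/\varepsilon))$
iterations from every point of $V$. We also prove that every $\phi$ has
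worst-case rate, over all dimensions, at least $1-9\kappa^{-2/3}$. These
methods therefore remain polynomially slower than Chebyshev
semi-iteration. The optimal exponent between $2/3$ and $14/15$ is left
open. If $\phi$ may not depend on the angles, then at $\theta_p=\pi/2$ it
gains at most a constant factor over CRM as $\theta_F\to0$, and this factor
can be arbitrarily large. Finally, rounding $\mu_v$ to the nearer of two
tuned values beats $\rho_V$ whenever $\theta_F<\theta_p$.
\end{abstract}

\section{Introduction}

\subsection{The problem and the known rates}

Given subspaces $U,V\subseteq\RR^n$ and a point $v_0\in V$, we wish to
compute $\bar v\coloneqq P_{U\cap V}(v_0)$ from the projections $P_U$ and
$P_V$. The method of alternating projections iterates
$T\coloneqq P_VP_U$. The circumcentered--reflection method of
\citet{BBS} moves from $v$ to the circumcenter $C_T(v)$ of $v$, $R_Uv$ and
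$R_VR_Uv$, where $R_U,R_V$ are the two reflections. \citet{BC} proved that,
for $v\in V\setminus U$,
\[
 C_T(v)=v+\mu_v\bigl(T(v)-v\bigr),\qquad
 \mu_v=\frac{\dist^2(v,U)}{\norm{T(v)-v}^2}.
\]
Write $a=\sin^2\theta_F$, $b=\sin^2\theta_p$ and $\kappa=b/a$. The same
paper identifies the sharp rate of CRM on $V$ and compares it with the rate
of Chebyshev semi-iteration:
\[
 \rho_V=\frac{\kappa-1}{\kappa+1},\qquad
 \rho_{\Cheb}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
It shows that no step along $T(v)-v$ has a one-step contraction factor
below $\rho_V$, and it concludes that a universally faster method needs
memory.

A bound on one step does not determine the rate of an orbit, and we study
how large the difference can be. We keep the direction of CRM and the
information available to it. The points $v$, $P_Uv$, $T(v)$ form a triangle
with a right angle at $T(v)$, and $\mu_v$ determines this triangle up to
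similarity. Any step size that is computed from these points and is
invariant under similarities is therefore a function of $\mu_v$.

We call an arbitrary function $\phi\colon[1/b,1/a]\to\RR$ a \emph{rule}, and
we consider
\begin{equation}\label{eq:iteration}
 v_{k+1}=v_k+h_k\bigl(T(v_k)-v_k\bigr),\qquad h_k=\phi(\mu_{v_k}),
\end{equation}
stopped if it reaches $\bar v$. CRM is the rule $\phi(\mu)=\mu$, and
relaxed alternating projections are the constant rules. The circumcenters
of relaxed reflections in \citet[Section~5]{BC}, followed by $P_V$, are
affine rules.

From now on $0<a<b\le1$ are given numbers. A pair $(U,V)$, in any finite
dimension, is \emph{admissible} if
$a\le\sin^2\theta_F\le\sin^2\theta_p\le b$. The worst-case rate of a rule is
\begin{equation}\label{eq:rate}
 \rho(\phi;a,b)\coloneqq\limsup_{k\to\infty}E_k^{1/k},\qquad
 E_k\coloneqq\sup\frac{\norm{v_k-\bar v}}{\norm{v_0-\bar v}},
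\end{equation}
where the supremum is over admissible pairs and $v_0\in V\setminus U$.

\subsection{Main result: a polynomial gain and a polynomial barrier}

\begin{theorem}[Rates of memoryless, scale-invariant rules]\label{thm:main}
There are absolute constants $c>0$ and $\kappa_0$ with the following
properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\kappa=b/a\ge\kappa_0$, there is a piecewise constant rule,
depending on $a$ and $b$, such that for every admissible pair and every
$v_0\in V$,
\[
 \norm{v_k-\bar v}\le 2\exp\bigl(-c\,\kappa^{-14/15}k\bigr)\,
 \norm{v_0-\bar v}\qquad(k\in\NN).
\]
The rule has finitely many pieces and satisfies $0<\phi(\mu)\le\mu$.
\item For all $0<a<b\le 1$, every rule satisfies
\[
 \rho(\phi;a,b)\ge1-9\kappa^{-2/3}.
\]
\item For every function $\phi\colon[1,\infty)\to\RR$ there is a constant
$C_\phi$ such that $\rho(\phi;a,1)\ge1-C_\phi a$ for all $a\in(0,1)$.
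Conversely, for every $C$ there is one such function with
$\rho(\phi;a,1)\le1-Ca$ for all sufficiently small $a$.
\end{enumerate}
\end{theorem}

In the worst case, CRM needs order $\kappa$ iterations per digit and
Chebyshev semi-iteration needs order $\kappa^{1/2}$. By (i) and (ii), the
best rules are separated from both by a power of $\kappa$. Part (iii)
concerns rules that do not know the angles. At $b=1$ we have
$1-\rho_V\sim2a$, so CRM has the best possible order among such rules, while
its constant $2$ can be replaced by any other.

The proof of (ii) has two steps. Instances with two principal angles force
a fast rule to omit a whole interval of step sizes. Its error polynomials
then have no zeros in most of $[a,b]$, and such polynomials cannot be very
small on $[a,b]$.

For (i), we use the motion of $\log\mu_v$ in place of an iteration counter.
The speed of this motion is a second spectral moment, which the rule cannot
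see directly. A suitable arrangement of short steps sorts orbits by that
speed. Orbits that arrive quickly receive one very long step. Orbits that
arrive slowly are sent to a range of $\mu_v$ in which they run through
Chebyshev steps in the correct proportions. The construction assumes exact
arithmetic and has very large constants, so we do not propose it as a
practical algorithm.

\subsection{Relation to prior work}

Linesearch acceleration of alternating projections was analyzed by
\citet{BDHP} and \citet{BBNPW}. The second paper identifies $\rho_V$ as the
rate of the best constant relaxation and obtains the same bound for a
linesearch map. \citet{BC} identifies that map with CRM on $V$ and proves
the one-step optimality recalled above. Theorem~\ref{thm:main} is
consistent with that optimality result, and shows that it does not extend
to orbits.

Rates $1-\Theta(\kappa^{-1/2})$ are available outside the
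class~\eqref{eq:iteration}. One may use a counter or earlier iterates
\citep{Young,BC,ZhengChen}, or random steps \citep{Kalousek}. One may also
let the iterates leave $V$, as in generalized alternating projections
\citep{FG}, which attain this order at $b=1$.

Iteration~\eqref{eq:iteration} is gradient descent for
$\frac12\dist^2(\cdot,U)$ on $V$, and $\mu_v$ is twice the Polyak step.
Several of our tools come from that literature. The description of an
orbit by spectral measures is due to \citet{Akaike}; see also \citet{PWZ}.
Two-dimensional orbits on which an adaptive step stays constant are a known
source of lower bounds. They are used by \citet[Theorem~3.1]{He} for
multiples of the Polyak step and by \citet{YangYuan} for the
Barzilai--Borwein method. We apply them to every value of an arbitrary
rule. Bounding the number of long steps by evaluating the error polynomial
is also a known device; see \citet{Tsai} for predetermined schedules.

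\citet{GS} exploit the fact that short steps prepare the ground for long
ones. Memoryless relaxed or switching steps are known to perform well
numerically \citep{RS,ZGD}. We know of no earlier rule of the
form~\eqref{eq:iteration} with a proved worst-case complexity $o(\kappa)$.

\subsection{Complementary results}

Two simpler results show where the improvement begins. No continuous rule
beats $\rho_V$ (Corollary~\ref{cor:continuous}). A single jump is enough:
rounding $\mu_v$ to the nearer of two numbers is as fast as the best
time-dependent schedule made of those numbers
(Proposition~\ref{prop:two}). Table~\ref{tab:rates} summarizes the rates.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Method on $V$ & Worst-case rate & Uses the angles & Reference\\
\midrule
Best constant step & $\rho_V$ & yes & \citet{BBNPW}\\
CRM & $\rho_V$ & no & \citet{BC}\\
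Chebyshev (with memory) & $\rho_{\Cheb}$ & yes & \citet{BC}\\
\midrule
Any continuous rule & $\ge\rho_V$ & allowed & Cor.~\ref{cor:continuous}\\
Rounding to two values & $\le\rho_V/\sqrt{2-\rho_V^2}$ & yes & Cor.~\ref{cor:two}\\
Rule of Section~\ref{sec:upper}, $\kappa\ge\kappa_0$ & $\le\exp(-c\kappa^{-14/15})$ & yes & Thm.~\ref{thm:main}(i)\\
Any rule & $\ge1-9\kappa^{-2/3}$ & allowed & Thm.~\ref{thm:main}(ii)\\
Any fixed rule, $b=1$ & $\ge1-C_\phi/\kappa$ & no & Thm.~\ref{thm:main}(iii)\\
\bottomrule
\end{tabular}
\caption{Known rates (above) and the results proved here (below).}
\label{tab:rates}
\end{table}

\subsection{Organization}

Section~\ref{sec:prelim} rewrites the iteration in terms of measures.
Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper}
constructs the accelerated rule and completes the proof of
Theorem~\ref{thm:main}. Section~\ref{sec:two} treats rules with two values,
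and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\begin{fact}[{\citealp[Section~2]{BC}}]\label{fact:M}
The operator $M\coloneqq(\Id-T)|_V$ is self-adjoint on $V$. Its kernel is
$U\cap V$, and its other eigenvalues are the squared sines of the positive
principal angles. For $v\in V$ and $w=v-P_{U\cap V}(v)$, one has
$Mw=v-T(v)$ and $\scal{w}{Mw}=\dist^2(v,U)$.
\end{fact}

The errors $w_k\coloneqq v_k-\bar v$ therefore satisfy
$w_{k+1}=(\Id-h_kM)w_k$. We refer to $h_k$ as the step at time $k$, and to
$1-h_kt$ as its \emph{factor}. Let $\nu_k$ be the measure that gives each
eigenvalue $t>0$ the mass $t\norm{w_k^{(t)}}^2$, where $w_k^{(t)}$ is the
corresponding component of $w_k$. For a nonzero measure $\nu$ put
\[
 F(\nu)=\int d\nu,\qquad G(\nu)=\int t\,d\nu,\qquad
 z(\nu)=\frac{G(\nu)}{F(\nu)},\qquad
 \tau(\nu)=\frac{1}{G(\nu)}\int t^2\,d\nu .
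\]
By Cauchy--Schwarz, $z\le\tau$. A subscript $k$ denotes the value at
$\nu_k$. Then
\begin{equation}\label{eq:dynamics}
 \mu_{v_k}=1/z_k,\qquad d\nu_{k+1}=(1-h_kt)^2\,d\nu_k,\qquad
 a\norm{w_k}^2\le F_k\le b\norm{w_k}^2 .
\end{equation}
If $0<h_k\le\mu_{v_k}$, then
\begin{equation}\label{eq:descent}
 \norm{w_{k+1}}^2=\norm{w_k}^2-2h_kF_k+h_k^2G_k
 \le\norm{w_k}^2-h_kF_k\le e^{-ah_k}\norm{w_k}^2 .
\end{equation}

Every nonzero, finitely supported positive measure on $[a,b]$ occurs as
$\nu_0$. Indeed, take an orthogonal sum of planes, one for each atom $t$, in
which $U$ and $V$ are lines at the angle $\arcsin\sqrt t$. Adding two planes
in which $v_0$ vanishes gives $\sin^2\theta_F=a$ and $\sin^2\theta_p=b$
exactly. The substitution $t\mapsto t/b$, $h\mapsto bh$ allows us to assume
$b=1$ when convenient.

We write $\mathcal T_d$ for the Chebyshev polynomial of degree $d$, and we
use two classical inequalities \citep{Rivlin}. Let $Q$ be a polynomial of
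degree at most $d$, and let $0<a<s$. Markov's inequality states that
$\max_{[a,s]}|Q'|\le2d^2(s-a)^{-1}\max_{[a,s]}|Q|$. If $Q(0)=1$, the
extremal property of $\mathcal T_d$ gives
\begin{equation}\label{eq:chebyshev}
 \max_{[a,s]}|Q|\ge
 \biggl(\frac{1-\sqrt{a/s}}{1+\sqrt{a/s}}\biggr)^{d}.
\end{equation}

\begin{lemma}[Instances with many angles]\label{lem:dense}
For every rule and every $k\ge1$ there are values $h_0,\dots,h_{k-1}$ of the
rule such that $P(t)=\prod_{j<k}(1-h_jt)$ satisfies
$\max_{[a,b]}|P|\le2\sqrt{2k^2+1}\,E_k$.
\end{lemma}

\begin{proof}
Let $w_0$ have components of equal norm at $2k^2+1$ equally spaced
eigenvalues from $a$ to $b$. Each step removes at most one component, so the
first $k$ steps are defined. Their product $P$ satisfies
$|P|\le\sqrt{2k^2+1}\,E_k$ on the grid. Every point of $[a,b]$ is within
$(b-a)/(4k^2)$ of the grid. By Markov's inequality, the maximum of $|P|$ on
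$[a,b]$ is at most twice its maximum on the grid.
\end{proof}

\section{From stationary orbits to the lower bound}\label{sec:lower}

\subsection{A fast rule omits an interval of steps}

\begin{lemma}[The omitted interval]\label{lem:gap}
Suppose that $\rho\coloneqq\rho(\phi;a,b)<1$. For every $z\in[a,b]$, the
step $h=\phi(1/z)$ satisfies $|1-hz|\le\rho$, and
\[
 0<h\le\frac{1+\rho}{b}\qquad\text{or}\qquad h\ge\frac{1-\rho}{a}.
\]
\end{lemma}

\begin{proof}
If $\nu_0$ is a point mass at $z$, every step equals $h$ and
$\norm{w_k}=|1-hz|^k\norm{w_0}$. Hence $|1-hz|\le\rho$, and in particular
$h>0$.

Suppose that $(1+\rho)/b<h<(1-\rho)/a$. Choose $r\in(\rho,1)$ so close to
$\rho$ that both points $t_\pm=(1\pm r)/h$ lie in $[a,b]$. Since
$|1-hz|<r$, we have $t_-<z<t_+$. There is thus a measure $\nu_0$ on
$\{t_-,t_+\}$ with $z(\nu_0)=z$. The first step equals $h$ and multiplies
$\nu_0$ by $r^2$, which leaves $z$ unchanged. By induction,
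$\norm{w_k}=r^k\norm{w_0}$ for all $k$. This contradicts $r>\rho$.
\end{proof}

\begin{corollary}[Continuous rules]\label{cor:continuous}
If $\phi$ is continuous, then $\rho(\phi;a,b)\ge\rho_V$.
\end{corollary}

\begin{proof}
If $\rho<\rho_V$, then $(1+\rho)/b<(1-\rho)/a$. Lemma~\ref{lem:gap} gives
$\phi(1/b)\le(1+\rho)/b$ and $\phi(1/a)\ge(1-\rho)/a$, and it excludes all
values strictly between these two bounds.
\end{proof}

\subsection{The cost of the omitted interval}

\begin{theorem}[Lower bound for all rules]\label{thm:lower}
Every rule satisfies $\rho(\phi;a,b)\ge1-9\kappa^{-2/3}$.
\end{theorem}

\begin{proof}
Assume that $b=1$ and that $\delta\coloneqq1-\rho>0$. If $\delta\le16a$,
then $\delta\le\delta^{2/3}\le9a^{2/3}$. Otherwise, put
$s\coloneqq4a/\delta\in[4a,\frac14)$. By Lemma~\ref{lem:gap}, every value of
the rule lies in $(0,2)$ or is at least $4/s$.

Take $P$ from Lemma~\ref{lem:dense}, with $k$ so large that
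$\max_{[a,1]}|P|\le1$. Write $P=P_1P_2$, where $P_1$ collects the steps in
$(0,2)$, and let $m=\deg P_2$. With $n\coloneqq\lceil3sk\rceil$,
\begin{equation}\label{eq:short-part}
 P_1(t)\ge(1-2t)^k\ge e^{-3tk}\ge(1-t/s)^n\qquad(0\le t\le s).
\end{equation}
Each factor of $P_2$ has modulus at least $3$ at $s$. Thus
$1\ge|P(s)|\ge3^me^{-3sk}$, and $m\le3sk$.

The polynomial $Q(t)\coloneqq(1-t/s)^nP_2(t)$ therefore has degree at most
$6sk+1$. It satisfies $Q(0)=1$, and $|Q|\le|P|$ on $[a,s]$
by~\eqref{eq:short-part}. Apply~\eqref{eq:chebyshev}, with
$\sqrt{a/s}=\sqrt\delta/2$, take $k$th roots, and let $k\to\infty$. This
gives
\[
 \delta\le\log\frac1\rho
 \le6s\log\frac{1+\sqrt\delta/2}{1-\sqrt\delta/2}
 \le6s\sqrt\delta\,\log3\le\frac{27a}{\sqrt\delta}.
\]
The third inequality uses the convexity of $\log\frac{1+x}{1-x}$ on
$[0,\frac12]$. Hence $\delta\le9a^{2/3}$.
\end{proof}

\section{From a speed test to a polynomial gain}\label{sec:upper}

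Throughout this section $b=1$ and $K$ is a large integer. The letter $C$ and
the constants in $O(\cdot)$ are absolute, and $o(1)$ refers to
$K\to\infty$.

\begin{theorem}[A gain of order $K$]\label{thm:upper}
There are absolute constants $c_1>0$ and $K_0$ with the following property.
For every integer $K\ge K_0$ there is a piecewise constant function
$\phi_K$ on $[1,\infty)$, with finitely many pieces and
$0<\phi_K(\mu)\le\mu$, such that
\[
 \norm{w_k}\le2e^{-c_1Kak}\norm{w_0}\qquad(k\in\NN)
\]
for every $a\in(0,K^{-15}]$, every admissible pair and every $v_0\in V$.
\end{theorem}

In view of~\eqref{eq:descent}, the task is to make the average step at
least of order $K$ on any orbit that does not already converge quickly.

\subsection{The rule}

Put $\Lambda\coloneqq(\log K)^2$ and
\[
 H\coloneqq K^3\Lambda^2,\quad J\coloneqq K^6\Lambda^3,\quad
 L\coloneqq K^8\Lambda^4,\qquad
 \omega\coloneqq\frac{K\Lambda}{H},\quad
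 \ell\coloneqq\frac{K\Lambda}{J},\quad
 \sigma\coloneqq\frac{K\Lambda}{L}.
\]
These numbers satisfy
\begin{equation}\label{eq:identities}
 \omega=\frac JL=\frac\sigma\ell,\qquad J\sigma=\frac1K,\qquad
 \frac{\ell L}{\omega}=\frac JK,\qquad \omega^2=K\ell .
\end{equation}
We call a quantity \emph{negligible} if its modulus is at most
$K^{C}e^{-\Lambda/20}$. Such a quantity is eventually smaller than any fixed
negative power of $K$.

Define steps $g_1,\dots,g_K$ by
$\prod_j(1-g_jt)=\mathcal T_K(1-2Ht)$. Explicitly,
\[
 g_j=\frac{H}{\sin^2\frac{(2j-1)\pi}{4K}},\qquad
 \Sigma\coloneqq\sum_{j=1}^Kg_j=2HK^2 .
\]
Thus $H\le g_j\le\Sigma\le J$, and $1\le g_j/g_{j+1}\le9$ by concavity of
the sine. The modulus of $\mathcal T_K(1-2Ht)$ is at most $1$ for
$0\le Ht\le1$. For $Ht\ge1$ it is at most $(4Ht)^K\le e^{2KHt}$. Therefore
\begin{equation}\label{eq:balanced}
 \sum_{j=1}^K\log|1-g_jt|\le\frac{\Sigma\,t}{K}\qquad(t\ge0).
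\end{equation}
This improves by a factor $K$ on the bound $\log|1-ht|\le ht$, which holds
for any single positive step.

Let $\zeta\coloneqq1/(KL)$ and $Y\coloneqq1+\log(K\Lambda)$. The
\emph{position} of a measure is
\[
 y(\nu)\coloneqq\tfrac12\log\bigl(\zeta/z(\nu)\bigr).
\]
Since $y_k=\frac12\log(\zeta\mu_{v_k})$, a rule can be specified as a
function of the position. Table~\ref{tab:rule} defines $\phi_K$ in this
way.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lll}
\toprule
Zone & Position & Step\\
\midrule
approach & $y<-\ell$ & $1/4$\\
slow lane & $-\ell\le y<-\sigma$ & $\omega/4$\\
test & $-\sigma\le y<0$ & $1/4$\\
\midrule
gate & $0\le y<\sigma$ & $J$\\
trap & $\sigma\le y<\omega/10$ & $L$\\
track & $\omega/10\le y<Y$ & one of $g_1,\dots,g_K$\\
return & $y\ge Y$ & $L$\\
\bottomrule
\end{tabular}
\caption{The rule $\phi_K$. Steps taken at $y<0$ are called \emph{short},
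and the others \emph{long}.}
\label{tab:rule}
\end{table}

It remains to describe the track. Starting at its left end, cut it into
\emph{cells} of width $\Pi\coloneqq1/(K\Lambda)$, truncating the last cell at
$Y$. Cut each cell into $K$ \emph{blocks}. Block $j$ carries the step $g_j$
and has width
\begin{equation}\label{eq:block}
 \Pi g_j/\Sigma=Kg_j\sigma/2 .
\end{equation}
The blocks appear in the order $1,\dots,K$ in odd cells and in the reverse
order in even cells. The steps in adjacent blocks then differ by a factor of
at most $9$.

Short steps are less than $1\le\mu$. Long steps are at most $L$ and are
taken only when $\mu\ge KL$. Hence $0<\phi_K(\mu)\le\mu$,
and~\eqref{eq:descent} holds at every step.

The next lemma shows that $\tau$ is approximately the speed of the
position.

\begin{lemma}[Motion of the position]\label{lem:motion}
Let $\nu\ne0$ be supported in $(0,s]$, let $0<h\le1/(4s)$, and put
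$d\nu'=(1-ht)^2d\nu$. Then $\tau(\nu')\le\tau(\nu)$, and
$\Delta y\coloneqq y(\nu')-y(\nu)$ is nonnegative. With $z=z(\nu)$ and
$\tau=\tau(\nu)$,
\[
 h\tau(1-hs/2)-2hz\le\Delta y\le h\tau(1+2hs)\le2h\tau .
\]
In particular, $\Delta y\ge h\tau/2$ if $z\le\tau/10$.
\end{lemma}

\begin{proof}
Reweighting by a decreasing function does not increase a mean. Applied to
$d\nu$ and $t\,d\nu$, this shows that $z$ and $\tau$ do not increase.
Moreover,
\[
 1-2hz\le\frac{F(\nu')}{F(\nu)}\le1,\qquad
 1-2h\tau\le\frac{G(\nu')}{G(\nu)}\le1-(2-hs)h\tau .
\]
Take logarithms and use $x\le-\log(1-x)\le x+x^2$ for $0\le x\le\frac12$.
\end{proof}

\subsection{Slowly converging orbits}

Let $a\le K^{-15}$ and $\gamma\coloneqq c_1Ka$. The constant $c_1\in(0,1]$
will be chosen last, and no other constant depends on it. Until the proof of
Theorem~\ref{thm:upper} we consider an orbit with
\begin{equation}\label{eq:slow}
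 \norm{w_0}=1,\qquad\norm{w_k}>e^{-\gamma k}\quad(1\le k\le N).
\end{equation}
Our aim is to bound $N$. Put
\[
 t_\circ\coloneqq\frac{\zeta e^{-2Y}}{10},\qquad
 \xi\coloneqq\frac{\omega t_\circ}{4},\qquad
 k_0\coloneqq\biggl\lceil\frac{\Lambda+\log(1/a)}{\xi}\biggr\rceil .
\]
Here $t_\circ$ has order $K^{-11}\Lambda^{-6}$ and $\xi$ has order
$K^{-13}\Lambda^{-7}$. In particular, $2\gamma\le\xi$. We assume that
$N>3k_0$, and we write $F^\circ_k\coloneqq\nu_k([a,t_\circ])$. The
\emph{length} of a collection of steps is their sum.

\begin{lemma}[Spectrum of a slow orbit]\label{lem:slow}
A long step is taken at some time $k_1\in[k_0,3k_0]$, and the following
statements hold for $k_1\le k\le N$.
\begin{enumerate}[label={\rm(\alph*)}]
\item $\nu_k\bigl((t_\circ,1/L)\bigr)\le2e^{-\Lambda}F_k^\circ$. If
$y_k\ge0$, then $F_k\le2F_k^\circ$.
\item Let $\tilde\nu$ be the restriction of $\nu_k$ to $[a,s]$, where
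$s\ge1/L$. If $-1\le y(\tilde\nu)\le Y+\frac12$, then
$\tau(\tilde\nu)\ge1/(2L)$ and $z(\tilde\nu)=O(\tau(\tilde\nu)/K)$.
\item Suppose that $h_j$ is long, that $k_1\le j<k$, and that
$h_j,\dots,h_{k-1}$ have length at most $K^2L$. Then
$F_k^\circ\ge(1-o(1))F_j^\circ$. For every $s\in(0,1]$,
\[
 \nu_k([s,1])\le3L^2F_k^\circ\max_{s\le t\le1}\prod_{j<i<k}(1-h_it)^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:dynamics}, \eqref{eq:descent} and~\eqref{eq:slow}, we have
$ae^{-\xi k}\le F_k\le1$. Every step lies in $[\omega/4,L]$, so it
multiplies the mass of $(t_\circ,1/L)$ by at most $e^{-2\xi}$. For
$k\ge k_0$, that mass is thus at most $e^{-\Lambda}F_k$.

A short step multiplies the whole mass of $(t_\circ,1]$ by at most
$e^{-2\xi}$. Suppose that the steps at times $k_0,\dots,3k_0-1$ are all
short. At time $3k_0$ this mass is then at most
$e^{-4\xi k_0}\le e^{-\Lambda}F_{3k_0}$. Hence
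$z_{3k_0}\le t_\circ+e^{-\Lambda}<\zeta$, and the next step is long. This
proves that $k_1$ exists.

(a) If $y_k\ge0$, then $\nu_k([1/L,1])\le LG_k\le F_k/K$. Both assertions
follow at $k=k_1$. For every step, $(1-ht)^2$ is decreasing on $[0,1/L]$, so
the ratio $\nu_k((t_\circ,1/L))/F_k^\circ$ never increases. This gives both
assertions at later times.

(b) The hypothesis gives $10t_\circ/e\le z(\tilde\nu)\le e^2\zeta$. The
interval $[a,t_\circ]$ therefore contributes at most a fraction $e/10$ of
$G(\tilde\nu)$. By (a), the interval $(t_\circ,1/L)$ contributes a
negligible fraction. At least half of $G(\tilde\nu)$ thus comes from
$t\ge1/L$, and both claims follow.

(c) We have $F_k^\circ\ge(1-2t_\circ K^2L)F_j^\circ$ and
$t_\circ K^2L=o(1)$. Together with (a), this gives
$F_{j+1}\le L^2F_j\le3L^2F_k^\circ$. Now apply~\eqref{eq:dynamics}.
\end{proof}

\subsection{Runs of short steps}

A \emph{stretch} is a maximal run of short steps among
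$h_{k_1},\dots,h_{N-1}$. Each stretch is preceded by a long step. It is
\emph{complete} if it is also followed by a long step in this list.

\begin{lemma}[Three types of stretches]\label{lem:stretch}
Every stretch has length $D\le\Lambda L+1$. A complete stretch that is
followed by the long step $h$ contains at most $4D+O(h/K)$ steps, and it is
of one of the following types.
\begin{enumerate}[label={\rm(\Roman*)}]
\item $D\le h/K$.
\item $D\le L/K$, and just before its last step $|y|\le\sigma$ and
$\tau\le16\sigma$.
\item $D>L/K$, and it ends in the gate.
\end{enumerate}
\end{lemma}

\begin{proof}
The factor of a short step $h'$ lies in $(0,e^{-h't}]$. Once the
accumulated length reaches $\Lambda L$, Lemma~\ref{lem:slow}(a,c) shows that
the fraction of the mass above $t_\circ$ is negligible. Then $z<\zeta$, and
the stretch is over. Hence $D\le\Lambda L+1$.

Consider a complete stretch with $D\ge1$, just before its last step. Put
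$s=\Lambda/(20D)$. By Lemma~\ref{lem:slow}(c), the mass above $s$ is at most
$3L^2e^{-\Lambda/20}F$. Since $G\ge\zeta F$, the speed $\tau$ exceeds $s$ by
at most a negligible amount. Therefore
\begin{equation}\label{eq:arrival}
 \tau\le\frac{\Lambda}{10D}.
\end{equation}
By Lemma~\ref{lem:motion}, the last step advances the position by at most
$\tau/2$, and by at most $\omega\tau/2$ if it starts in the slow lane.
Consequently:
\begin{itemize}
\item if $D>H/K$, then $\tau\le\omega/10$, and the stretch ends in the gate
or the trap;
\item if $D>J/K$, then $\tau\le\ell/10$, and the last step starts in the
test zone, since it cannot reach $0$ from the other two zones;
\item if $D>L/K$, then $\tau\le\sigma/10$, and the stretch ends in the gate.
\end{itemize}
A stretch that ends outside the gate is thus of type I. A stretch that ends
in the gate is of type I if $D\le J/K$, and of type III if $D>L/K$. In the
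remaining case, its last step leads from the test zone to the gate.
Lemmas~\ref{lem:motion} and~\ref{lem:slow}(b) then give
$\tau/8\le\Delta y\le2\sigma$, so the stretch is of type II.

At most $4D$ steps are taken outside the slow lane. During a stretch the
position does not decrease, and each step in the slow lane advances it by at
least $\omega\tau/8\ge\omega/(16L)$. By~\eqref{eq:identities}, there are at
most $1+16J/K$ such steps. This is $O(h/K)$ if the stretch ends in the gate
or the trap.

If it ends beyond the trap, then $\tau\ge\omega/5$ before the last step.
Since $\tau$ does not increase, the same bound holds throughout the stretch.
A step in the slow lane then advances the position by at least
$\omega^2/40>\ell$, so there is at most one such step.
\end{proof}

A stretch of type I is paid for by the step that follows it. Stretches of
type II will be paid for collectively by the next step of size $L$.

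\begin{lemma}[Stretches of type II]\label{lem:II}
In any time interval that contains no step of size $L$, the stretches of
type II have total length $O(L/K)$.
\end{lemma}

\begin{proof}
Let $\tilde\nu_k$ be the restriction of $\nu_k$ to $[a,1/(4J)]$, and let
$\tilde y_k$ be its position. Mark the time just before the last step of
each stretch of type II. At a marked time, the restriction removes at most a
fraction $4J\tau\le64/K$ of $G$. It removes at most a fraction
$4Jz\le64/K$ of $F$. Hence $|\tilde y_k|=O(1/K)$ at marked times.

All steps in the interval are at most $J$, so Lemma~\ref{lem:motion} applies
to $\tilde\nu_k$, and $\tilde y_k$ does not decrease. Thus
$|\tilde y_k|=O(1/K)$ between the first and the last marked time. By
Lemmas~\ref{lem:motion} and~\ref{lem:slow}(b), a step $h$ in that range
raises $\tilde y_k$ by at least $h/(4L)$. These steps therefore have length
$O(L/K)$. The first stretch and the final step of the last one add at most
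$L/K+1$.
\end{proof}

\subsection{Runs of long steps}

A stretch of type III makes the mass above $\sigma$ extremely small. The
track lets this mass grow back, per unit length, about $K$ times more slowly
than it was removed.

\begin{lemma}[Stretches of type III]\label{lem:III}
There is an absolute constant $c_0\in(0,1]$ with the following property. A
stretch of type III and length $D$ is followed by a run of long steps that
has length at least $c_0KD$ or continues until time $N$.
\end{lemma}

\begin{proof}
Let $S_i$ be the length of the first $i$ steps after the stretch, and let
$P_i$ be the product of their factors. We prove the following claims by
induction, as long as $S_i\le c_0KD$ and the time does not exceed $N$:
\begin{enumerate}[label={\rm(\Alph*$_i$)}]
\item $|P_i(t)|\le e^{tD/2}$ for $\sigma\le t\le1$;
\item if $i\ge1$, the position after these $i$ steps is at least
$\omega/10$.
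\end{enumerate}
The first step is the gate step, and (B$_i$) makes step $i+1$ long. The
claims therefore imply the lemma. They are trivial for $i=0$.

\smallskip\noindent\emph{Step 1: consequences of {\rm(A)}.}
Lemma~\ref{lem:slow}(c) applies to the long step preceding the stretch,
because $L+D+KD\le K^2L$. Since $\sigma D\ge\Lambda$, claim (A$_i$) gives
\begin{equation}\label{eq:tail}
 \nu([\sigma,1])\le3L^2e^{-\Lambda}F^\circ
\end{equation}
after $i$ steps.

Consider a gate or track step $h$ with~\eqref{eq:tail} valid before and
after it. Let $\hat\nu$ be the restriction of the measure to $[a,\sigma]$,
and let $\hat\tau=\tau(\hat\nu)$ before the step. At that time
$z\ge10t_\circ$, so $y(\nu)-y(\hat\nu)$ is negligible. The step raises
$y(\hat\nu)$ by at most $2h\sigma\le2/K$, so this difference is negligible
afterwards as well. Lemmas~\ref{lem:motion} and~\ref{lem:slow}(b), applied
to $\hat\nu$, yield
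\begin{equation}\label{eq:clock}
 \Delta y=h\hat\tau\bigl(1+O(1/K)\bigr),\qquad
 \frac1{2L}\le\hat\tau\le\sigma .
\end{equation}
Moreover, the step does not increase $\hat\tau$.

\smallskip\noindent\emph{Step 2: a passage along the track.}
Consider consecutive track steps of total length $S$, each of which
satisfies~\eqref{eq:clock}. We claim that their factors satisfy
\begin{equation}\label{eq:passage}
 \sum\log|1-ht|\le Ct\Bigl(\frac SK+\Pi L\Bigr)\qquad(t\ge0).
\end{equation}
The position increases, and $u\coloneqq1/\hat\tau$ is nondecreasing and at
most $2L$. Group the steps by the cell in which they start.
By~\eqref{eq:clock}, the first and last groups have length at most $3\Pi L$
each. For these two groups we use $\log|1-ht|\le ht$.

Every other cell is crossed completely. A step starting in block $j$ or in
an adjacent block moves the position by $O(g_j\sigma)$.
By~\eqref{eq:block}, this is a fraction $O(1/K)$ of the width of block $j$.
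Thus no block is skipped, and the displacements starting in block $j$ add up
to $(1+O(1/K))\Pi g_j/\Sigma$. Let $u^-$ and $u^+$ be the least and greatest
values of $u$ in the cell. The number $n_j$ of steps $g_j$ in the cell
satisfies
\[
 \Bigl(1-\frac CK\Bigr)\frac{\Pi u^-}{\Sigma}\le n_j\le
 \Bigl(1+\frac CK\Bigr)\frac{\Pi u^+}{\Sigma}.
\]
Put $n=\min_jn_j$ and $S'=\sum_jn_jg_j$, so that
$\Pi u^-\le2n\Sigma\le2S'$. Apply~\eqref{eq:balanced} to $n$ complete sets
of steps, and the bound $\log|1-ht|\le ht$ to the others. The contribution
of the cell is at most
\[
 \frac{n\Sigma\,t}{K}+t\sum_j(n_j-n)g_j
 \le t\Bigl(\frac{CS'}{K}+2\Pi(u^+-u^-)\Bigr).
\]
Since $u$ is monotone, the differences $u^+-u^-$ add up to at most $2L$.
This proves~\eqref{eq:passage}.

\smallskip\noindent\emph{Step 3: proof of {\rm(A$_i$)}.}
Assume both claims for all indices below $i$. The first $i$ steps consist of
the gate step, followed by track steps and return steps. For $t\ge\sigma$ we
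have $Lt\ge K\Lambda$, so a return step contributes
\[
 \log|1-Lt|\le\log(Lt)\le Lt/K .
\]
The gate step contributes at most $Jt$. So does step $i$ if it is a track
step. The remaining track steps satisfy~\eqref{eq:clock}. They form at most
$1+S_i/L$ passages, because passages are separated by return steps. Since
$\Pi\le1/K$, estimate~\eqref{eq:passage} gives
\[
 \log|P_i(t)|\le t\bigl(2J+C\Pi L+CS_i/K\bigr).
\]
Both $J$ and $\Pi L$ are $o(L/K)$, whereas $D>L/K$. The right-hand side is
thus at most $(o(1)+Cc_0)\,tD$. This proves (A$_i$) for a small absolute
constant $c_0$.

\smallskip\noindent\emph{Step 4: proof of {\rm(B$_i$)}.}
Now~\eqref{eq:tail} holds before and after step $i$. If it is the gate step,
then~\eqref{eq:clock} gives $\Delta y\ge J/(3L)=\omega/3$, so the orbit
jumps over the trap. If it is a track step, the position increases.

If it is a return step, it starts from $z\le\zeta(eK\Lambda)^{-2}$. Its
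factor has modulus at most $K\Lambda$ on $[a,\sigma]$. By
Lemma~\ref{lem:slow}(a,c), it leaves at least a fraction $\frac12-o(1)$ of
$F$. Using~\eqref{eq:tail}, the new value of $z$ is at most
$(2+o(1))\zeta e^{-2}<\zeta/e$. The new position therefore exceeds
$\frac12$.
\end{proof}

\subsection{Counting the steps}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider an orbit satisfying~\eqref{eq:slow} with $N>3k_0$. We charge its
steps to long steps as follows.
\begin{itemize}
\item A long step $h$ pays for itself, for the term $O(h/K)$ in
Lemma~\ref{lem:stretch}, and for the term $4D$ if the stretch before it is
of type I.
\item The terms $4D$ of stretches of type II are charged to the next step of
size $L$. By Lemma~\ref{lem:II}, each such step receives $O(L/K)$.
\item The term $4D$ of a stretch of type III is spread over the following
run of long steps, in proportion to their sizes. By Lemma~\ref{lem:III}, a
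step $h$ receives $O(h/K)$. Different stretches use disjoint runs.
\end{itemize}
Some steps may remain unpaid. At most $3k_0$ of them precede $k_1$. The
others belong to an incomplete stretch, to the last stretch of type III, or
to stretches of type II that are not followed by any step of size $L$. These
stretches have total length $O(\Lambda L)$, so they contain
$O(\Lambda L/\omega)\le k_0$ steps. Hence, for an absolute constant
$C_1\ge1$,
\[
 N\le4k_0+\frac{C_1}{K}\sum_{k<N}h_k .
\]
On the other hand, \eqref{eq:descent} and~\eqref{eq:slow} give
$\sum_{k<N}h_k\le2\gamma N/a=2c_1KN$. With $c_1\coloneqq1/(4C_1)$ we
conclude that $N\le8k_0$.

By scale invariance, every orbit therefore has a time $k\in[1,8k_0+1]$ with
$\norm{w_k}\le e^{-\gamma k}\norm{w_0}$. The rule has no memory, so we may
restart the argument at that time. Since the error never increases,
\[
 \norm{w_k}\le e^{\gamma(8k_0+1)}e^{-\gamma k}\norm{w_0}\qquad(k\in\NN).
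\]
Finally, uniformly for $a\le K^{-15}$,
\[
 \gamma k_0=O\bigl(K^{14}\Lambda^7a\,(\Lambda+\log(1/a))\bigr)
 =O(\Lambda^8/K).
\]
The prefactor is thus at most $2$ when $K$ is large.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
For (i), let $\kappa_0=K_0^{15}$ and $K=\lfloor\kappa^{1/15}\rfloor$, and use
the rule $\mu\mapsto\phi_K(b\mu)/b$. After rescaling,
Theorem~\ref{thm:upper} gives the assertion with $c=c_1/2$. Part (ii) is
Theorem~\ref{thm:lower}.

For the first assertion of (iii), we may assume that
$\rho=\rho(\phi;a,1)<1$. If $\phi\le2$ everywhere, then Lemma~\ref{lem:gap}
at $z=a$ gives $\rho\ge1-2a$. Otherwise, fix $\mu_0$ with $\phi(\mu_0)>2$.
For $a\le1/\mu_0$, Lemma~\ref{lem:gap} gives $1-\rho\le\phi(\mu_0)a$. For
$a>1/\mu_0$, we have $1-\rho\le1<\mu_0a$. For the converse, take $\phi_K$
with $K\ge K_0$ and $c_1K>C$.
\end{proof}

\begin{remark}[Gradient descent]
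Only the recursion $w_{k+1}=(\Id-h_kM)w_k$ was used. The results therefore
hold for gradient descent on quadratics whose Hessian $M$ has spectrum in
$[a,b]$, when the step is a function of the Polyak step. Taking
$w=M^{1/2}(x-x^\star)$ turns $\mu_v$ into the exact linesearch step. They
thus also hold for functions of that step, with the error measured in the
energy norm.
\end{remark}

\section{Rules with two values}\label{sec:two}

For $0<\alpha<\beta$, let $\phi_{\alpha,\beta}(\mu)$ equal $\beta$ if
$\mu\ge(\alpha+\beta)/2$, and $\alpha$ otherwise. A schedule that uses
$\beta$ with frequency $f$ and $\alpha$ the rest of the time has worst-case
rate
\[
 R(f)\coloneqq\max_{a\le t\le b}|1-\alpha t|^{1-f}|1-\beta t|^{f}.
\]

\begin{proposition}[Rounding matches the best schedule]\label{prop:two}
One has $\rho(\phi_{\alpha,\beta};a,b)=\inf_{0<f<1}R(f)$. No rule with
values in $\{\alpha,\beta\}$ has a smaller rate.
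\end{proposition}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:dense}. The endpoints $f=0,1$ do
not lower the infimum, because $R(f)\le R(0)^{1-f}R(1)^f$.

Fix $f\in(0,1)$, and put $R=R(f)$, $A=\max\{R(0),R(1)\}\ge R$ and
$t^*=2/(\alpha+\beta)$. Then $|1-\beta t|\le|1-\alpha t|$ for $0<t\le t^*$,
and the reverse inequality holds for $t\ge t^*$. On $[a,b]$, the smaller of
the two moduli is at most $R$. Define
\[
 B_k^+=\int_{t>t^*}(t-t^*)\,d\nu_k,\qquad
 B_k^-=\int_{t<t^*}(t^*-t)\,d\nu_k,\qquad B=B_0^++B_0^- .
\]
The rule selects $\beta$ exactly when $B_k^+\le B_k^-$.

If at least $fk$ of the first $k$ steps equal $\beta$, then
$B_k^-\le R^{2k}B$. Otherwise $B_k^+\le R^{2k}B$. Thus the smaller of
$B_k^\pm$ is at most $R^{2k}B$, and the next step multiplies it by at most
$A^2$. By the choice of that step, the other one is multiplied by at most
$R^2$. Induction gives
\[
 B_k^\pm\le(A/R)^2R^{2k}B .
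\]

Let $\varepsilon>0$. The mass of $\nu_k$ on $|t-t^*|\ge\varepsilon$ is at
most $(B_k^++B_k^-)/\varepsilon$. For $t\in[a,b]$ with
$|t-t^*|<\varepsilon$, the two moduli differ by at most
$|2-(\alpha+\beta)t|\le(\alpha+\beta)\varepsilon$. Both are then at most
$R+(\alpha+\beta)\varepsilon$. Since $B\le(b+t^*)F_0$, it follows
from~\eqref{eq:dynamics} that the rate is at most
$R+(\alpha+\beta)\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

\begin{corollary}[Strict improvement whenever $a<b$]\label{cor:two}
Let $1/\alpha$ and $1/\beta$ be the two numbers
$\frac{a+b}{2}\pm\frac{b-a}{2\sqrt2}$. Then
\[
 \rho(\phi_{\alpha,\beta};a,b)\le\frac{\rho_V}{\sqrt{2-\rho_V^2}}<\rho_V .
\]
\end{corollary}

\begin{proof}
The product $(1-\alpha t)(1-\beta t)$ is the Chebyshev polynomial of degree
two on $[a,b]$, normalized at $0$. Hence
$R(\frac12)^2=1/\mathcal T_2(1/\rho_V)=\rho_V^2/(2-\rho_V^2)$.
\end{proof}

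\begin{example}[Two concrete rules]
For $(\theta_F,\theta_p)=(\pi/6,\pi/3)$, \citet[Section~7]{BC} gives an
orbit on which CRM contracts by exactly $1/2$ at every step. Rounding
$\mu_v$ to the nearer of $8/(4\pm\sqrt2)$ gives a rate of at most
$1/\sqrt7\approx0.378$, from that starting point and from every other point
of $V$.

For a rule that does not use the angles, round $\mu_v$ to the nearer of
$6/5$ and $5$. The polynomial $(1-6t/5)(1-5t)$ equals $4/5$ at $t=1/30$ and
at $t=1$, and its minimum exceeds $-4/5$. For $b=1$ and $a\le1/30$, the rate
is therefore at most $\sqrt{(1-6a/5)(1-5a)}\le1-3.1a$. In comparison,
$\rho_V>1-2a$.
\end{example}

\section{Concluding remarks and open questions}\label{sec:conclusion}

The circumcenter is the best possible single step along $T(v)-v$, and its
rate $\rho_V$ is optimal among continuous rules. Among all rules, it can be
improved by a power of $\kappa$ when the angles are known. When they are not
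known and $\theta_p=\pi/2$, it can be improved by any constant factor and no
more. No rule reaches the Chebyshev order.

Three questions remain. The first is the optimal exponent, which
Theorem~\ref{thm:main} places in $[2/3,14/15]$. We have not optimized the
construction, and the lower bound uses only orbits with constant steps to
restrict the rule. The second is whether a nondecreasing rule can gain more
than an absolute constant factor; our slow lane and track are not monotone.
The third is how accurately $\mu_v$ must be evaluated for a polynomial gain
to survive.

\end{document}
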